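# Robustly Forward Invariant Sets for Mixed-Monotone Systems by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of a theorem of Abate and Coogan on continuous-time mixed-monotone systems with a locally Lipschitz decomposition function and hyperrectangular state and disturbance sets. The theorem starts from a hyperrectangle at which the vector field of the embedding system points inward. It states that the embedding system shrinks this hyperrectangle through robustly forward invariant sets to an equilibrium hyperrectangle, which is invariant and attractive from the initial one. The original proof relies on the comparison and convergence theorems for monotone flows. We use neither. One induction orders the Euler iterates of the system and of its embedding in a single chain, and all three parts of the theorem are read from the limit of this chain. The chain also shows that, for a step size below an explicit Lipschitz bound, every Euler iterate of the initial hyperrectangle is exactly invariant for the continuous-time system.

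## I. Introduction

A standard way to certify that a disturbed dynamical system is safe is to exhibit a set of safe states that no trajectory can leave [1]. For *mixed-monotone* systems, Abate and Coogan [2, Theorem 1] showed that such sets can be generated by a deterministic *embedding system*, whose state holds the two corners of a hyperrectangle; see also the journal article [3]. If the embedding vector field initially moves no face outward, then every hyperrectangle along the trajectory is robustly forward invariant, and these hyperrectangles converge to an attractive one.

The proof in [2] has four layers. A second embedding system, with disturbance inputs, is first recognized as a monotone control system. This step uses the extension to systems with inputs [4] of the Müller–Kamke comparison theorem. A bound on reachable sets is deduced from it [2, Proposition 1]. A symmetry argument then shows that the two corners never cross [2, Lemma 1]. Lastly, the convergence criterion for cooperative systems [5, Ch. 3, Prop. 2.1] makes the hyperrectangles nested and convergent. Harapanahalli, Jafarpour and Coogan [6, Theorem 1] prove an analogue for embedding systems built from monotone inclusion functions. They obtain invariance from Nagumo's theorem, and they also cite monotonicity of the flow, the same convergence criterion, and a bound on reachable sets.

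In this note, we prove the full theorem of [2] without any of these results. A short Euler step of the embedding system preserves inclusion of hyperrectangles. Consider the statement that the hyperrectangles computed so far are nested and that the last one contains the current Euler iterate of the state. Applying the Euler step to this statement yields the same statement one step later. Nesting and enclosure are thus proved together, and the corners cannot cross because a point lies between them. The statement also confines all iterates to a compact set, so the passage to continuous time proves that the trajectories exist for all positive times, even when the state space has a boundary. Beyond elementary real analysis, we use only the Arzelà–Ascoli theorem and uniqueness for Lipschitz differential equations.

The individual ingredients are known. Passing to the limit in Euler polygons is the Cauchy–Peano method, a variant of which proves Nagumo's theorem [7]. Euler steps have long been used to relate invariance in discrete and continuous time [1], [8], and their preservation of order is familiar in numerical analysis [9]. Iterating an order-preserving map from a point below its image is classical; see [10] for mixed-monotone maps. The closest argument we know is that of Davydov et al. [11, Section V], who show by induction that the Euler iterates of a contracting implicit neural network stay between those of its embedding. Our contribution is to combine these ideas in one chain of inequalities that replaces all four layers above.

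In summary, (a) we give an elementary proof of [2, Theorem 1] under its original hypotheses, and (b) we show that Euler iteration with a sufficiently small fixed step produces exactly invariant sets and reaches the same limit as the embedding flow. The proof of (a) consists of Lemma 1, Lemma 2 and the three paragraphs following Theorem 1.

## II. Notation

Subscripts index the components of a vector, superscripts on vectors index iterates, and $(x,y)\in\mathbb R^{2n}$ is the concatenation of $x,y\in\mathbb R^n$. We write $x\preceq y$ when $x_i\le y_i$ for every $i$. For $a=(\underline a,\overline a)$ with $\underline a\preceq\overline a$, the compact set
$$[\![a]\!]=[\underline a,\overline a]:=\{x\in\mathbb R^n\mid \underline a\preceq x\preceq\overline a\}$$
is a *hyperrectangle*. An *extended hyperrectangle* is a product of closed, possibly unbounded, intervals.

In the *southeast order* on $\mathbb R^{2n}$, the relation $(\underline a,\overline a)\preceq_{\rm SE}(\underline b,\overline b)$ means $\underline a\preceq\underline b$ and $\overline b\preceq\overline a$. Hence
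$$a\preceq_{\rm SE}b\preceq_{\rm SE}(x,x)\iff \underline a\preceq\underline b\preceq x\preceq\overline b\preceq\overline a. \tag{1}$$
When these inequalities hold, $x\in[\![b]\!]\subseteq[\![a]\!]$, and both $b$ and $(x,x)$ lie in $[\![a]\!]\times[\![a]\!]$.

## III. Preliminaries on Mixed-Monotone Systems

We work in the setting of [2]. The system is
$$\dot x=F(x,w), \tag{2}$$
where $F$ is locally Lipschitz, the state lies in an extended hyperrectangle $\mathcal X\subseteq\mathbb R^n$ with nonempty interior, and the disturbance lies in a hyperrectangle $\mathcal W=[\underline w,\overline w]\subset\mathbb R^m$. An *input* is a piecewise continuous map $\mathbf w:[0,\infty)\to\mathcal W$; an input given on a finite interval is extended by a constant. We write $\Phi^F(t;x^0,\mathbf w)$ for the solution in $\mathcal X$ starting from $x^0$. Its existence for all $t\ge0$ is not assumed.

**Definition 1.** A set $A\subseteq\mathcal X$ is *robustly forward invariant* for (2) if, under every input, every solution that starts in $A$ stays in $A$ for as long as it exists. It is *attractive from* $\mathcal X'\subseteq\mathcal X$ if, for every $x^0\in\mathcal X'$, every input $\mathbf w$ and every relatively open neighborhood $N\subseteq\mathcal X$ of $A$, there is a $T>0$ with $\Phi^F(t;x^0,\mathbf w)\in N$ for all $t\ge T$.

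**Definition 2.** Let $d:\mathcal X\times\mathcal W\times\mathcal X\times\mathcal W\to\mathbb R^n$ be locally Lipschitz, with arguments $(x,w,\widehat x,\widehat w)$. System (2) is *mixed-monotone with respect to* the *decomposition function* $d$ if $d(x,w,x,w)=F(x,w)$ identically and, wherever the partial derivatives exist,

- $\partial d_i/\partial x_j\ge0$ for all $i\ne j$,
- $\partial d_i/\partial\widehat x_j\le0$ for all $i,j$,
- $\partial d_i/\partial w_k\ge0$ and $\partial d_i/\partial\widehat w_k\le0$ for all $i,k$.

From now on, (2) is mixed-monotone with respect to $d$. On a coordinate segment, $d_i$ is Lipschitz and is therefore the integral of its derivative. Each sign condition thus makes $d_i$ monotone in the corresponding variable.

The *embedding system* on $\mathcal X\times\mathcal X$ is
$$\dot b=e(b),\qquad e(x,\widehat x):=\big(d(x,\underline w,\widehat x,\overline w),\ d(\widehat x,\overline w,x,\underline w)\big), \tag{3}$$
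and its solution from $a$ is written $\Phi^e(t;a)$. Put
$$\mathcal T:=\{(x,\widehat x)\in\mathcal X\times\mathcal X\mid x\preceq\widehat x\},\qquad \mathcal S:=\{a\in\mathcal T\mid 0\preceq_{\rm SE}e(a)\}.$$
Monotonicity in the disturbance variables gives $d(x,\underline w,x,\overline w)\preceq d(x,w,x,w)\preceq d(x,\overline w,x,\underline w)$, that is,
$$e(x,x)\preceq_{\rm SE}\big(F(x,w),F(x,w)\big)\qquad\text{for all }x\in\mathcal X,\ w\in\mathcal W. \tag{4}$$

We use two standard facts, neither of which involves order. First, solutions of (2) and (3) are unique, because the vector fields are locally Lipschitz. Second, by the Arzelà–Ascoli theorem, a sequence of curves $[0,\infty)\to\mathbb R^p$ with a common initial point and a common Lipschitz constant has a subsequence that converges uniformly on bounded intervals.

## IV. On Euler Steps and Forward Invariance

In this section, we prove the theorem of Abate and Coogan. The first lemma concerns a single Euler step, and the second iterates it.

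**Lemma 1.** *Let $Q\subseteq\mathcal X$ be a hyperrectangle. Choose $L>0$ such that each $d_i$ is $L$-Lipschitz in $x_i$ on the compact set $Q\times\mathcal W\times Q\times\mathcal W$, and let $0<h\le1/L$. Then the map $g(b):=b+h\,e(b)$ preserves $\preceq_{\rm SE}$ on $Q\times Q$.*

*Proof.* The function $x_i+h\,d_i(x,w,\widehat x,\widehat w)$ is nondecreasing in $x_i$ because $hL\le1$. By Definition 2, it is nondecreasing in every other $x_j$ and nonincreasing in every $\widehat x_j$. Raising $x$ and lowering $\widehat x$ within $Q$, one coordinate at a time, can therefore only raise $x+h\,d(x,\underline w,\widehat x,\overline w)$ and lower $\widehat x+h\,d(\widehat x,\overline w,x,\underline w)$. These are the two halves of $g(x,\widehat x)$. ∎

**Lemma 2.** *Let $a\in\mathcal S$, let $x^0\in[\![a]\!]$, and let $\mathbf w$ be an input. Then $b(t):=\Phi^e(t;a)$ and $x(t):=\Phi^F(t;x^0,\mathbf w)$ exist for all $t\ge0$, and*
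$$b(s)\preceq_{\rm SE}b(t)\preceq_{\rm SE}\big(x(t),x(t)\big)\qquad\text{for }0\le s\le t. \tag{5}$$

*Proof.* Take $h$ and $g$ as in Lemma 1 with $Q=[\![a]\!]$. Starting from $b^0=a$ and $x^0$, define
$$b^{k+1}=g(b^k),\qquad x^{k+1}=x^k+\int_{kh}^{(k+1)h}F\big(x^k,\mathbf w(\tau)\big)\,d\tau. \tag{6}$$
We claim that, for every $k$, the iterates are defined and
$$b^0\preceq_{\rm SE}b^1\preceq_{\rm SE}\cdots\preceq_{\rm SE}b^k\preceq_{\rm SE}(x^k,x^k). \tag{7}$$
For $k=0$, this says $x^0\in[\![a]\!]$. Suppose (7) holds for $k$. By (1), all of its terms lie in $Q\times Q$. The next iterates are therefore defined, and applying $g$ to every term gives
$$b^1\preceq_{\rm SE}\cdots\preceq_{\rm SE}b^{k+1}\preceq_{\rm SE}g(x^k,x^k).$$
On the left, $b^0\preceq_{\rm SE}b^1$ because $a\in\mathcal S$. On the right, integrating (4) over the step gives $g(x^k,x^k)\preceq_{\rm SE}(x^{k+1},x^{k+1})$. This proves (7).

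Now let $h\to0$. Write $f((b,x),w):=(e(b),F(x,w))$, and let $M$ bound $\|f\|$ on $Q^3\times\mathcal W$. Set $v_h(t):=(b^k,x^k)\in Q^3$ with $k=\lfloor t/h\rfloor$, and
$$u_h(t):=(a,x^0)+\int_0^t f\big(v_h(\tau),\mathbf w(\tau)\big)\,d\tau. \tag{8}$$
The curve $u_h$ is $M$-Lipschitz. By (6), it agrees with $v_h$ at multiples of $h$, so $\|u_h(t)-v_h(t)\|\le Mh$. By Arzelà–Ascoli, along some sequence $h\to0$ both $u_h$ and $v_h$ converge uniformly on bounded intervals to a continuous curve $u:[0,\infty)\to Q^3$. Since $f$ is Lipschitz on $Q^3\times\mathcal W$, equation (8) holds with $u$ in place of both $u_h$ and $v_h$. Thus the components of $u$ solve (3) and (2) for all $t\ge0$, and uniqueness gives $u(t)=(b(t),x(t))$. Finally, (7) gives $b^j\preceq_{\rm SE}b^k\preceq_{\rm SE}(x^k,x^k)$ for $j=\lfloor s/h\rfloor$ and $k=\lfloor t/h\rfloor$, and the limit of this relation is (5). ∎

The main result now follows from (5).

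**Theorem 1** (Abate and Coogan [2, Theorem 1]). *Let (2) be mixed-monotone with respect to $d$, and let $a\in\mathcal S$. Then $\Phi^e(t;a)$ exists for all $t\ge0$, and:*

1. *For each $T\ge0$, the hyperrectangle $[\![\Phi^e(T;a)]\!]\subseteq\mathcal X$ is robustly forward invariant for (2).*
2. *As $t\to\infty$, $\Phi^e(t;a)$ converges to a point $b_{\rm eq}=(x_{\rm eq},\widehat x_{\rm eq})$ with $e(b_{\rm eq})=0$.*
3. *The hyperrectangle $[x_{\rm eq},\widehat x_{\rm eq}]$ is robustly forward invariant for (2) and is attractive from $[\![a]\!]$.*

*Proof.* Part 1. By Lemma 2, $b(t):=\Phi^e(t;a)$ exists for all $t\ge0$, stays in $\mathcal T$, and is nondecreasing in the southeast order. Hence $0\preceq_{\rm SE}\dot b(T)=e(b(T))$, so $b(T)\in\mathcal S$. Moreover, Lemma 2 with $s=0$ and any initial point $c\in\mathcal S$ shows that
$$[\![c]\!]\text{ is robustly forward invariant for every }c\in\mathcal S. \tag{9}$$
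Take $c=b(T)$.

Part 2. The curve $b$ has monotone coordinates and stays in the compact set $\mathcal T\cap[\![a]\!]^2$, so it converges to a point $b_{\rm eq}$ of that set. By continuity of $e$,
$$e(b_{\rm eq})=\lim_{t\to\infty}\int_t^{t+1}e(b(\tau))\,d\tau=\lim_{t\to\infty}\big(b(t+1)-b(t)\big)=0.$$

Part 3. Since $b_{\rm eq}\in\mathcal S$, invariance follows from (9). Let $N$ be a relatively open neighborhood of $[\![b_{\rm eq}]\!]=\bigcap_{t>0}[\![b(t)]\!]$. The compact sets $[\![b(t)]\!]\setminus N$ are nested and have empty intersection, so $[\![b(T)]\!]\subseteq N$ for some $T>0$. By (5), every solution of (2) from $[\![a]\!]$ lies in $[\![b(T)]\!]$ at all times $t\ge T$. ∎

We draw two corollaries from the argument. The first shows that the sets of Theorem 1 can be replaced by Euler iterates with no allowance for discretization error.

**Corollary 1.** *Let $a\in\mathcal S$, take $h$ and $g$ as in Lemma 1 with $Q=[\![a]\!]$, and set $b^0=a$ and $b^{k+1}=g(b^k)$. Then the hyperrectangles $[\![b^k]\!]$ are nested and robustly forward invariant for (2), and $b^k$ converges to the point $b_{\rm eq}$ of Theorem 1.*

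*Proof.* By (7), the hyperrectangles are nested, $b^k\in\mathcal T$, and $0\preceq_{\rm SE}b^{k+1}-b^k=h\,e(b^k)$. Thus $b^k\in\mathcal S$, and (9) gives invariance. Being monotone and bounded, the sequence converges to a fixed point $b^\infty\in\mathcal T$ of $g$. This point is an equilibrium of (3) with $a\preceq_{\rm SE}b^\infty$.

Let $c\in\mathcal T$ be any equilibrium with $a\preceq_{\rm SE}c$. Then $c\in Q\times Q$ and $g(c)=c$, so Lemma 1 gives $b^k\preceq_{\rm SE}c$ for every $k$ and every admissible step size. Letting $k\to\infty$ gives $b^\infty\preceq_{\rm SE}c$. Letting instead $h\to0$ as in Lemma 2, and then $t\to\infty$, gives $b_{\rm eq}\preceq_{\rm SE}c$. Both $b^\infty$ and $b_{\rm eq}$ are possible choices of $c$, so they are equal. ∎

The second corollary drops the assumption $a\in\mathcal S$. It recovers [2, Corollary 1], in which $a$ lies in the basin of an asymptotically stable equilibrium.

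**Corollary 2.** *Let $a\in\mathcal T$, and suppose that $b(t):=\Phi^e(t;a)$ exists for all $t\ge0$ and converges to an equilibrium $c\in\mathcal T$. Then $[\![c]\!]$ is robustly forward invariant for (2) and is attractive from $[\![a]\!]$.*

*Proof.* Invariance follows from (9). Choose a hyperrectangle $Q\subseteq\mathcal X$ with $b(t)\in Q\times Q$ for all $t$, and let $\pi:\mathbb R^n\to Q$ clip each coordinate to its interval. Then $d(\pi(x),w,\pi(\widehat x),\widehat w)$ is a bounded, globally Lipschitz decomposition function for $F(\pi(x),w)$ on $\mathbb R^n$. For this clipped system and small $h$, Lemma 1 shows that $g$ preserves order on all of $\mathbb R^{2n}$.

Fix $x^0\in[\![a]\!]$ and an input. Repeat the proof of Lemma 2 for the clipped system, with a global bound $M$ and with only the last link $b^k\preceq_{\rm SE}(x^k,x^k)$ of (7). The induction for this link does not use $a\in\mathcal S$. We obtain solutions $\tilde b$ and $\tilde x$ of the clipped equations with $\tilde x(t)\in[\![\tilde b(t)]\!]$ for all $t\ge0$. Uniqueness gives $\tilde b=b$, so $\tilde x$ stays in $Q$ and solves (2). The distance from $\tilde x(t)$ to the compact set $[\![c]\!]$ is at most $\|b(t)-c\|$, which tends to zero. ∎

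We illustrate Corollary 1 on the system of [2, Example 2].

**Example 1.** Let $\mathcal X=\mathbb R^2$, $\mathcal W=[-2,2]$, and $F(x,w)=d(x,w,x,w)$, where
$$d(x,w,\widehat x,\widehat w)=\begin{bmatrix}-x_1-x_1^3-\widehat x_2-\widehat w\\ -x_2-x_2^3+x_1+w^3\end{bmatrix}.$$
For symmetric hyperrectangles, $e(-r,r)=(-\rho(r),\rho(r))$ with
$$\rho(r)=\big(2+r_2-r_1-r_1^3,\ \ 8+r_1-r_2-r_2^3\big).$$
At $r=(2,2)$ we have $\rho(r)=(-6,0)$, so $a=(-r,r)\in\mathcal S$. On $[\![a]\!]$ we may take $L=13$, so $h=1/20$ is admissible. The first two steps give the half-widths $(1.7,\,2)$ and $(1.56935,\,1.985)$, and each of these defines a robustly forward invariant rectangle. Further steps converge to the equilibrium found in [2], with half-widths approximately $(1.37,\,1.95)$.

## V. Conclusion

We have proved the invariance and attractivity theorem of Abate and Coogan, under its original hypotheses, from the single chain (7). The limit of this chain supplies global existence, nesting of the hyperrectangles and enclosure of the disturbed trajectories, with no appeal to the theory of monotone flows or to Nagumo's theorem. For $a\in\mathcal S$ and $h\le1/L$, the chain itself yields exactly invariant hyperrectangles that converge to the same equilibrium as the embedding flow.
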